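# NECESSARY AND SUFFICIENT CONDITIONS FOR THE ERROR-TOLERANT CONVERGENCE OF TAME MATHEMATICAL PROGRAMMING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider algorithms given by a point-to-set mapping whose graph is bounded and semialgebraic or, more generally, bounded and definable in a polynomially bounded o-minimal structure. Both ends of each step may be displaced by a small fixed fraction of the step length. We show that if such errors cannot produce a cycle, then all sequences of iterates have uniformly bounded length, and so converge. In particular, strict monotonicity that survives these errors is necessary and sufficient for convergence that survives them. The function being decreased is arbitrary, the mapping need not be semi-continuous, and the fixed-points need not be isolated. A local version contains Meyer's theorem on convergence of the entire sequence. Examples show that definability cannot be omitted, and that the error bound cannot be replaced by a higher power of the step length.

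## 1. Introduction

Meyer [13], sharpening the theory of Zangwill [16], studied uniformly compact, upper semi-continuous, strictly monotonic algorithms. He proved that their iterates either converge to a fixed-point or accumulate on a continuum of fixed-points. He excluded the second alternative by assuming that each level of the decreasing function $\phi$ contains finitely many fixed-points. The standard modern substitute for that assumption is a Kurdyka–Łojasiewicz (KL) inequality for $\phi$, combined with estimates that tie the steps to the gradients of $\phi$ [1, 2, 10, 12].

We show that for a bounded mapping with a "tame" graph, no such information about $\phi$ is needed. It is enough that monotonicity persist under small relative errors, and this condition is also necessary if convergence is to persist under such errors. The main ingredient is a closing theorem: if a bounded tame algorithm generates arbitrarily long sequences, then arbitrarily small relative errors can make it cycle. Section 3 gives the convergence results and compares them with earlier work. Section 4 proves the closing theorem.

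## 2. A Class of Algorithms

Fix a polynomially bounded o-minimal structure on the real field [8], and call its definable sets and functions *tame*. The reader may take tame to mean semialgebraic, or globally subanalytic. The latter choice covers real-analytic data on compact boxes.

Let $S$ be a point-to-set mapping on $E^n$. Empty values are allowed, so $S$ may be given on a subset only. We call $S$ *bounded* or *tame* if its graph is. A *step* of $S$ is a pair $(y,y')$ with $y'\in S(y)$. A finite or infinite sequence is *generated* by $S$ if each $(y_i,y_{i+1})$ is a step, and its *length* is $\sum\|y_{i+1}-y_i\|$. A *cycle* is a finite generated sequence of positive length that ends where it begins. We say that $S$ is *descending* with respect to $\phi$ if $\phi(y')<\phi(y)$ for every step with $y'\ne y$.

For $\epsilon>0$, the *relaxation* $S_\epsilon$ has as its steps all pairs $(x,x')$ such that, for some step $(y,y')$ of $S$,

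$$\|x-y\|\le\epsilon\|y'-y\|,\qquad \|x'-y'\|\le\epsilon\|y'-y\|. \tag{2.1}$$

Thus errors are allowed both in the point at which $S$ is evaluated and in the result. If $S$ is bounded and tame, so is $S_\epsilon$.

Following [13], a *fixed-point* is a point with $S(y)=\{y\}$. A *CUM mapping* sends a closed set $G$ into its non-empty subsets, has a closed graph, has all its values in one compact set, and admits a continuous $\phi$ such that $\phi(y')<\phi(y)$ whenever $y'\in S(y)$ and $y$ is not a fixed-point. Such a mapping is descending, and after the first iteration it uses only a bounded part of its graph.

## 3. Basic Convergence Theorems

**Theorem 3.1** Let $S$ be bounded and tame. Then the following are equivalent:

(3.1) for some $\epsilon>0$, $S_\epsilon$ is descending with respect to some function $\phi:E^n\to\mathbb R$;

(3.2) for some $\epsilon>0$, $S_\epsilon$ has no cycle;

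(3.3) for some $\epsilon>0$, every infinite sequence generated by $S_\epsilon$ converges;

(3.4) for some $\epsilon>0$, the sequences generated by $S_\epsilon$ have uniformly bounded length;

(3.5) for some $\epsilon>0$, there is a bounded function $V$ with $V(x)-V(x')\ge\|x'-x\|$ for every step of $S_\epsilon$.

If one of these properties holds for a given $\epsilon$, then all hold for every smaller one. If the graph of $S$ is closed and $\epsilon<1/2$, then each limit $x^*$ in (3.3) satisfies $x^*\in S(x^*)$, and it is a fixed-point when $S$ is a CUM mapping.

**Proof:** For a fixed $\epsilon$, the implications (3.5) ⇒ (3.1) ⇒ (3.2) and (3.4) ⇒ (3.3) ⇒ (3.2) are immediate. To get (3.5) from (3.4), let $V(x)$ be the supremum of the lengths of the generated sequences that start at $x$.

Now suppose that $S_\epsilon$ has no cycle, and let $0<\epsilon'<\epsilon$. Choose $\eta>0$ with $\epsilon'+\eta(1+2\epsilon')\le\epsilon$. Every step of $(S_{\epsilon'})_\eta$ is a step of $S_\epsilon$. Theorem 4.5 below, applied to $S_{\epsilon'}$, therefore gives (3.4) for $\epsilon'$.

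Finally, let $x_i\to x^*$, where $(x_i,x_{i+1})$ arises through (2.1) from $(y_i,y_i')$. Since $(1-2\epsilon)\|y_i'-y_i\|\le\|x_{i+1}-x_i\|$, both $y_i$ and $y_i'$ tend to $x^*$. Hence $x^*\in S(x^*)$. For a CUM mapping this forces $S(x^*)=\{x^*\}$. ∎

The substance of the theorem is that the qualitative condition (3.2) implies the metric bound (3.4). The closest earlier results are the length bounds of Łojasiewicz [12] and Kurdyka [10], and their algorithmic forms due to Absil, Mahony and Andrews [1] and to Attouch, Bolte and Svaiter [2]. Those results start from a function satisfying a KL inequality. The diameter bounds of Lai and Song [11] likewise start from a definable objective. In (3.1), $\phi$ need not be tame or even continuous, and no amount of decrease is prescribed. In (3.2) there is no function at all.

Bhat and Bernstein [3] obtain convergence of flows from a different sufficient condition, the nontangency of the vector field to certain invariant sets. The alternative between cycles and Lyapunov functions goes back to Conley [6]. His errors are absolute rather than relative, so that every continuum of fixed-points carries cycles. The inequality in (3.5) is Caristi's [5].

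Theorem 3.1 does not contain the whole KL theory, which also treats non-tame data and gives rates. Nor does it characterize convergence in the absence of errors. Its hypothesis, however, is needed only near those fixed-points that Meyer's argument leaves untreated.

**Corollary 3.2** Let $S$ be a CUM mapping, and let $F_c$ be the set of its fixed-points with $\phi=c$. Suppose that every component of every $F_c$ having more than one point has a neighborhood $N$ with this property: the steps of $S$ with both ends in $N$ are steps of a bounded tame mapping satisfying (3.2). Then every infinite sequence generated by $S$ converges to a fixed-point.

**Proof:** By [13, Theorem 3.1], the accumulation points form a connected subset of some $F_c$. If there were more than one, the sequence, being bounded, would eventually stay in one of the sets $N$. By Theorem 3.1 it would then have finite length, a contradiction. ∎

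When every $F_c$ is finite the extra hypothesis is vacuous, and we recover [13, Corollary 3.2]. The next result shows that tameness may be placed on either the mapping or the function.

**Corollary 3.3** Let $S$ be bounded, and let $S_\epsilon$ be descending with respect to $\phi$. If either $S$ or $\phi$ is tame, then the sequences generated by $S$ have uniformly bounded length.

**Proof:** Only the case of tame $\phi$ remains. Take a ball in $E^{2n}$ containing the graph of $S$. Let the steps of $T$ be those $(y,y')$ in this ball for which $\phi(x')<\phi(x)$ holds for all $x\ne x'$ satisfying (2.1). Then $T$ is bounded and tame, it satisfies (3.1), and its steps include those of $S$. ∎

For flows, we obtain the conclusion of Łojasiewicz's theorem under an angle condition with an arbitrary $C^1$ function.

**Corollary 3.4** Let $v$ be a continuous tame vector field on a bounded open set $U$. Suppose that $\nabla\phi\cdot v<-c\|\nabla\phi\|\,\|v\|$ on $U$ for some $\phi\in C^1(U)$ and $0<c<1$. Then the trajectories of $v$ in $U$ have uniformly bounded length.

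**Proof:** Let the steps of $T$ be the pairs $y\ne y'$ such that the ball of radius $2\|y'-y\|$ about $y$ lies in $U$, and on this ball $v/\|v\|$ is within $c/2$ of $(y'-y)/\|y'-y\|$. Then $T$ is bounded and tame. A step of $T_{c/8}$ spans a segment in such a ball, and its direction is within $c$ of $v/\|v\|$ at every point of the segment. Hence $\phi$ decreases strictly along it, and Theorem 3.1 applies. Every sufficiently fine polygon inscribed in a compact arc of a trajectory is generated by $T$. ∎

### Example

Condition (3.2) can often be checked by summing around a cycle. Let $G$ be bounded, let $\phi:G\to\mathbb R$ be arbitrary, and let $S(y)$ be the set of minimizers over $G$ of a surrogate $\psi(\cdot,y)$ satisfying

$$\phi(z)+a\|z-y\|^p\le\psi(z,y)\le\phi(z)+b\|z-y\|^p\qquad(y,z\in G),$$

where $a,b,p>0$. The proximal point method and the proximal gradient method with small step size are of this form.

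A cycle of $S_\epsilon$ comes from steps $(y_i,y_i')$ of lengths $s_i$, indexed cyclically, with $\|y_{i-1}'-y_i\|\le\epsilon(s_{i-1}+s_i)$. From $\psi(y_i',y_i)\le\psi(y_{i-1}',y_i)$ we get

$$\phi(y_i')+as_i^p\le\phi(y_{i-1}')+b(2\epsilon)^p(s_{i-1}^p+s_i^p).$$

If $2b(2\epsilon)^p<a$, summation forces every $s_i$ to vanish, so there is no cycle. Thus (3.1)–(3.5) hold whenever $S$ is tame, and in particular whenever $G$ and $\psi$ are.

## 4. Cycles in Relaxations of Tame Mappings

Besides cell decomposition [8], we use three published results.

**(A) Preparation** [9]. Let $g:E^{d-1}\times\mathbb R\to\mathbb R$ be tame and let $\iota>0$. There is a finite cover of $E^d$ by tame sets, on each of which $g(z,t)=a_0(z)|t-a_1(z)|^\lambda u(z,t)$. Here $a_0,a_1,u$ are tame, $\lambda$ is constant, and $|u-1|<\iota$.

**(B) Regular directions** (Valette [15]; stated in this form in [7, Theorem 2.3]). Let $Z\subset E^d$, $d\ge1$, be closed, tame and nowhere dense. There is a tame bi-Lipschitz homeomorphism $\Psi$ of $E^d$ such that $\Psi(Z)$ is covered by the graphs of finitely many tame Lipschitz functions $f_l:E^{d-1}\to\mathbb R$.

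**(C) Büchi's theorem** [4]. The finite words over a finite alphabet that satisfy a given monadic second-order sentence form a regular language. Consequently, for each finite set of such sentences there is $p\ge1$ such that their truth is unchanged when a block $\ell^k$ of one repeated letter is replaced by $\ell^{k'}$, provided that $k,k'\ge p$ and $k\equiv k'\pmod p$. We call this a *$p$-replacement*.

The proof is an induction on dimension. Away from a nowhere dense set, very short steps behave like a finite automaton with one counter, namely the logarithm of the step length. This allows runs of short steps to be replaced by tame long steps, after which one coordinate can be discarded. We begin with two preliminary lemmas. For a closed set $Z$ we write $\delta(x)=\min\{1,\operatorname{dist}(x,Z)\}$.

**Lemma 4.1** Let $g_1,\dots,g_m:E^d\to[0,\infty)$ be tame and let $\alpha>0$. There are a closed, tame, nowhere dense set $Z$ and $c>0$ such that $e^{-\alpha}g_j(x)\le g_j(\tilde x)\le e^\alpha g_j(x)$ for all $j$ whenever $\|\tilde x-x\|\le c\delta(x)$.

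**Proof:** We may assume $d\ge1$. Apply (A) to each $g_j$, with each coordinate in turn as $t$. Let $Z$ consist of the boundaries of all the covering sets and the closures of the graphs of all the functions $a_1$.

For $x\notin Z$ and $c<1$, the ball of radius $c\delta(x)$ about $x$ lies in one set of each cover, and on it $|t-a_1|\ge(1-c)\delta(x)$. If $\iota$ and then $c$ are small, changing one coordinate within this ball changes $g_j$ by a factor of at most $e^{\alpha/d}$. Pass from $x$ to $\tilde x$ one coordinate at a time. ∎

The second lemma combines the classical fact that two-way automata recognize regular languages [14], used here through (C), with the usual decomposition of a walk into loops.

Fix $\alpha>0$, a finite set $Q$ of states, and a finite set of *instructions*, each carrying data $(q,q',j,v)\in Q\times Q\times\mathbb Z\times E^d$. A *word* has positions $0,1,\dots,N$. Its letters are sets of instructions, together with marks that designate one start position and one end position. The graph of the word has vertices $(q,k)$. Each instruction in the $k$-th letter gives an edge of *level* $k$ from $(q,k)$ to $(q',k+j)$, provided $0\le k+j\le N$. A *marked walk* goes from the start position to the end position.

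An *$\eta$-weighting*, where $\eta\le\alpha/2$, is a sequence with $\omega_0=1$ and $|\log(\omega_k/\omega_{k+1})-\alpha|\le\eta$. The edge above has *charge* $\omega_k(v,1)\in E^{d+1}$. The charge $\operatorname{ch}W$ of a walk is the sum over its edges, and its last coordinate is the *cost*.

**Lemma 4.2** Given $\Lambda,\kappa>0$, there are $\eta>0$ and $p\ge1$ with the following property. Let $\bar w$ arise from $w$ by $p$-replacements of unmarked letters, and give both words $\eta$-weightings. Then for every marked walk of $w$ of cost at most $\Lambda$, there is a marked walk of $\bar w$ with the same initial and final states whose charge differs by at most $\kappa$.

**Proof:** We have $\omega_k\ge e^{-2\alpha k}$ and $\omega_{k+i}\le e^{-\alpha i/2}\omega_k$. Hence there is a constant $P$ such that

(4.1) a family of edges of levels $\ge k$, at most $r$ of which leave any one vertex, has charges of total norm at most $rP\omega_k$.

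Put $\kappa_1=\min\{1,\kappa/(2+2\Lambda)\}$, and choose an integer $b$ with $(d+1)(3P+1)e^{-\alpha b/2}\le\kappa/2$. Call an edge *deep* if its level exceeds $b$.

The given walk $W$ has at most $\Lambda e^{2\alpha b}$ edges that are not deep. From each maximal run of deep edges, delete closed subwalks until no vertex of the run is repeated. The remaining walk $W_0$ leaves each vertex at most $r=2\Lambda e^{2\alpha b}+1$ times. The deleted edges split into simple loops. Each loop is joined in both directions, along deep edges, to some vertex of $W_0$, which we call its attachment. By Carathéodory's theorem for cones, at most $d+1$ of these loops $\Gamma_i$ suffice to write

$$\operatorname{ch}W=\operatorname{ch}W_0+\sum\mu_i\operatorname{ch}\Gamma_i,\qquad\mu_i\ge0.$$

If $k_i>b$ is the least level on $\Gamma_i$, then $\sum\mu_i\omega_{k_i}\le\Lambda$.

Let $b'$ be another integer. For $W_0$, list in order its two ends, its edges of level at most $b'$, and one occurrence of the attachment of each $\Gamma_i$. For $\Gamma_i$, list in cyclic order its edges of level at most $k_i+b'$. Each list has at most $N(b')$ items, where $N(b')$ grows linearly in $b'$. Record only the states, the instructions, and the levels of the listed edges, measuring levels on $\Gamma_i$ from $k_i$. There are finitely many possible records.

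For each record, consider the assertion that there exist attachments and positions $k_i>b$ such that:

- the listed edges exist, and the two ends are at the marks;
- consecutive items are joined by possibly empty walks with levels greater than $b'$ (greater than $k_i+b'$ for the $i$-th loop);
- each loop is joined to its attachment in both directions along deep edges.

This is a monadic second-order sentence. Indeed, one vertex is reachable from another exactly when it belongs to every set of vertices that contains the other and is closed under the permitted edges, and a set of vertices is a $Q$-tuple of sets of positions. Take $p$ from (C) for these sentences. The sentence describing $W$ then holds in $\bar w$. Choose all the joining walks in $\bar w$ without repeated vertices. We obtain a marked walk $\bar W_0$ and closed walks $\bar\Gamma_i$ with least levels $\bar k_i>b$.

Measure the charges of the loops in units of $\omega_{k_i}$ and $\bar\omega_{\bar k_i}$ respectively. By (4.1), the unlisted edges of any of these walks, in either word, contribute at most $(r+N(b'))Pe^{-\alpha b'/2}$. The listed edges in $w$ have total norm at most $rP$, and their weights in the two words agree up to a factor $e^{2\eta b'}$. Taking $b'$ large and then $\eta$ small, we get

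$$\|\operatorname{ch}\bar W_0-\operatorname{ch}W_0\|\le\kappa_1,\qquad
\|\operatorname{ch}\bar\Gamma_i/\bar\omega_{\bar k_i}-\operatorname{ch}\Gamma_i/\omega_{k_i}\|\le\kappa_1.$$

Now follow $\bar W_0$. At the $i$-th attachment, go to $\bar\Gamma_i$, traverse it $\lfloor\mu_i\omega_{k_i}/\bar\omega_{\bar k_i}\rfloor$ times, and return. The resulting charge differs from $\operatorname{ch}W$ by at most $(1+\Lambda)\kappa_1+(d+1)(3P+1)e^{-\alpha b/2}\le\kappa$. ∎

We now define the objects of the induction. A *vertex* over $E^d$ is a triple $(q,x,s)$, with *state* $q$ in a finite set $Q$, *base* $x\in E^d$, and *scale* $s>0$. A *system* is a tame set $R$ of edges $(q,x,s)\to(q',x',s')$ satisfying, for some $K\ge1$,

$$\|x\|\le K,\qquad s\le K,\qquad\|x'-x\|\le Ks,\qquad|\log(s'/s)|\le K.$$

The *cost* of a path is the sum of the initial scales of its edges.

Give $E^d\times(0,\infty)$ the hyperbolic metric $(dx^2+ds^2)/s^2$. The distance $\rho$ from $(x,s)$ to $(\tilde x,\tilde s)$ satisfies

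$$|\log(\tilde s/s)|\le\rho\le|\log(\tilde s/s)|+\|\tilde x-x\|/s,\qquad\|\tilde x-x\|\le\rho e^\rho s. \tag{4.2}$$

Let $R^\epsilon$ consist of the edges obtained by moving each end of an edge of $R$ a distance at most $\epsilon$, keeping the states. It is again a system, since $\cosh\rho$ is a rational function. Call $R$ *bad* if it has paths of arbitrarily large cost, while for some $\epsilon>0$ the system $R^\epsilon$ has no closed path with at least one edge.

**Lemma 4.3** If there is a bad system over $E^d$, then there is one in which both ends of every edge satisfy $s\ge\theta\delta(x)$, for some $\theta>0$ and some closed, tame, nowhere dense set $Z$.

**Proof:** Let $R$ be bad, with constants $K$ and $\epsilon$. Constants in $O(\cdot)$ depend only on $K$ and $d$. We fix $\alpha>0$ sufficiently small in terms of $K$, $d$ and $\epsilon$.

*Step 1: freezing the base.* Choose finitely many *shapes* $\tau=(q,q',v,u)$, with $\|v\|,|u|\le K$, so that every edge of $R$ *fits* one of them. This means that it has the states $q,q'$ and that

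$$\|(x'-x)/s-v\|\le\alpha,\qquad|\log(s'/s)-u|\le\alpha.$$

Let $A_\tau(x)$ be the set of numbers $\log s$ such that some edge from $(q,x,s)$ fits $\tau$.

Apply cell decomposition to the tame sets $\{(x,s):\log s\in A_\tau(x)\}$. We obtain finitely many disjoint open cells with dense union in $E^d$, and on each cell tame functions $0<g_1<\dots<g_m$. Every $A_\tau(x)$ is a union of some of the points $\log g_j(x)$ and some of the complementary open intervals, and the selection is the same throughout the cell. By adding superfluous functions we make $m$ the same for all cells. Off the cells we put $g_j=0$.

Take $Z$ and $c\le\alpha/2$ from Lemma 4.1, enlarging $Z$ to contain the complement of the cells. Put

$$M=\frac{4|Q|}{1-e^{-\alpha}},\qquad\Lambda=\frac{M^2}{\alpha},\qquad\theta=\frac{\alpha c}{\Lambda},\qquad h=g_0=\theta\delta.$$

For $x\notin Z$, let $B_x$ be the ball of radius $c\delta(x)$ about $x$. It lies in one cell, and it contains all points within $O(\Lambda)h(x)$ of $x$. On $B_x$, each of $g_0,\dots,g_m$ is within a factor $e^\alpha$ of its value at $x$. Hence each $A_\tau$ is within Hausdorff distance $\alpha$ of $A_\tau(x)$.

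A *$\beta$-walk at $x$* is a sequence $(q_i,\sigma_i)$, $0\le i\le N$, $N\ge1$, together with shapes $\tau_i=(q_i,q_{i+1},v_i,u_i)$, such that

$$\operatorname{dist}(\sigma_i,A_{\tau_i}(x))\le\beta,\qquad|\sigma_{i+1}-\sigma_i-u_i|\le\beta\qquad(i<N).$$

Its cost is $C=\sum_{i<N}e^{\sigma_i}$, and its *drift* is $D=\sum_{i<N}e^{\sigma_i}v_i$. For costs $C=O(\Lambda)h(x)$ we have the following two facts.

(4.3) An $R^{O(\alpha)}$-path starting at base $x$ gives an $O(\alpha)$-walk at $x$ with $\sigma_i=\log s_i$. Its total change of base is $D+O(\alpha)C$. An $R$-path gives an $\alpha$-walk.

(4.4) Given an $O(\alpha)$-walk at $x$, and points with $\|x_0-x\|=O(h(x))$ and $x_N-x_0=D+O(\alpha)C$, there is an $R^{O(\alpha)}$-path from base $x_0$ to base $x_N$ with states $q_i$ and scales $e^{\sigma_i}$.

For (4.3), give each edge the shape of a nearby edge of $R$. That edge starts over $B_x$, so (4.2) and the Hausdorff estimate apply. For (4.4), put

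$$x_{i+1}=x_i+e^{\sigma_i}\bigl(v_i+(x_N-x_0-D)/C\bigr).$$

All $x_i$ lie in $B_x$. So there is an edge of $R$ fitting $\tau_i$ that starts at base $x_i$ with log-scale $\sigma_i+O(\alpha)$. By (4.2), it ends within $O(\alpha)$ of $(x_{i+1},e^{\sigma_{i+1}})$.

*Step 2: inserting anchors.* Call a vertex *high* if $s\ge h(x)$, and *low* otherwise. The base of a low vertex is not in $Z$. An *anchor* is a vertex $(q,x,g_j(x))$ with $x\notin Z$, $0\le j\le m$ and $g_j(x)\le2h(x)$. A *stretch* is an $R$-path of low vertices whose cost is between $\Lambda h(x)$ and $(\Lambda+2)h(x)$, where $x$ is its first base.

We claim that every stretch can be replaced by an $R^{O(\alpha)}$-path with the same ends that passes through an anchor. The new path will have scales at most $2h(x)$ and cost between the old cost and $2\Lambda h(x)$. Its part after the anchor will cost at least $\frac34h(x)$.

Write $h=h(x)$, and pass to the $\alpha$-walk given by (4.3). Its log-scales lie in $(-\infty,\log h+\alpha]$. Divide this half-line into intervals of length $\alpha$. A walk whose edges start in distinct (state, interval) pairs costs at most $Mh$, by a geometric series. Since $\Lambda>M$, some pair is repeated. Take a shortest subwalk between two equal pairs, and replace its last vertex by its first. This gives a closed $2\alpha$-walk $\Gamma$.

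Let $\Gamma+z$ denote $\Gamma$ with $z$ added to all log-scales. Let $z\ge0$ be least such that some vertex of $\Gamma+z$ is within $\alpha$ of one of $\log g_0(x),\dots,\log g_m(x)$, and call that vertex special. Such a $z$ exists because $g_0=h$. If $z>0$, each log-scale of $\Gamma$ lies in an open interval of its set $A_\tau(x)$ and stays there during the shift. So for $0\le z'\le z$, $\Gamma+z'$ is a closed $2\alpha$-walk with log-scales at most $\log h+\alpha$. Its cost is at most $Mhe^{z'-z}$, again by a geometric series.

At the first vertex of $\Gamma$, insert into the walk successive traversals of $\Gamma$ with the shifts

$$0,\quad z-k\alpha,\quad z-(k-1)\alpha,\quad\dots,\quad z,\qquad\text{where }k=\lfloor z/\alpha\rfloor.$$

Select the special vertex in the last of these traversals. Then repeat $\Gamma+z$ until a further cost of at least $h$ is spent, and come back through the earlier shifts in reverse order. Direct the last edge of each traversal to the first vertex of the next. The result is a $3\alpha$-walk, and the added cost is at most $2M^2h=2\alpha\Lambda h$.

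The drift has thus changed by $O(\alpha)C$, and (4.4) gives an $R^{O(\alpha)}$-path with the original ends. The selected vertex now has a base $\tilde x\in B_x$ and a log-scale within $2\alpha$ of some $\log g_j(\tilde x)$, where $g_j(\tilde x)\le e^{4\alpha}h(\tilde x)$. Moving it to the corresponding anchor proves the claim.

Now take any $R$-path. From each maximal run of low vertices, cut off stretches successively until the remainder costs less than $\Lambda h$ at its first base. Replace each stretch as above. *Designate* the original high vertices and the inserted anchors.

Two consecutive designated vertices are either high vertices joined by an edge of $R$, or they are joined by a *bridge*. By this we mean an $R^\beta$-path, for a fixed $\beta=O(\alpha)$, with first base $x\notin Z$ and

$$\text{scales}\le K_1h(x),\qquad\tfrac12h(x)\le\text{cost}\le10\Lambda h(x),\qquad\text{where }K_1=4e^K.$$

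Indeed, the connecting path consists of parts of at most two replaced stretches or remainders, with at most one edge from a high vertex and one edge to a high vertex. Along it, $h$ varies by a factor $e^{O(\alpha)}$. Similarly, the parts before the first and after the last designated vertex each cost at most $10\Lambda\theta$, as does a path with no designated vertex.

*Step 3: transferring bridges.* Put $\gamma_j(x)=\log(g_j(x)/h(x))$. For walks at $x$, call $\sigma-\log h(x)$ the *height*, and measure cost and drift in units of $h(x)$. We shall prove:

(4.5) There is a finite tame partition of $E^d\setminus Z$ into *classes*, each contained in a cell, with the following property. Let $x$ and $\bar x$ be in one class. Let $W$ be the walk at $x$ given by a bridge each of whose ends is high or an anchor. Then there is an $O(\alpha)$-walk at $\bar x$ with the same end states, and with the same cost and drift up to $O(\alpha)C$. An end of height $\gamma_j(x)+O(\alpha)$ becomes an end of height $\gamma_j(\bar x)+O(\alpha)$. An end of height at least $-1$ keeps its height up to $O(\alpha)$.

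Let $\beta'=O(\alpha)$ be such that bridges give $\beta'$-walks. For each shape $\tau=(q,q',v,u)$ and each integer $j$ with $|j\alpha+u|\le\beta'+\alpha$, create an instruction with data $(q,q',j,v)$. Form a word $w$ whose position $k$ has height $t_k=\log K_1-k\alpha$, long enough to reach below $W$ and below all the $\gamma_j(x)$. Its $k$-th letter contains the instructions of those shapes $\tau$ for which

$$\operatorname{dist}\bigl(t_k+\log h(x),A_\tau(x)\bigr)\le\beta'+\alpha.$$

Use the weights $e^{-k\alpha}$. Rounding heights turns $W$ into a walk of $w$, whose end positions we mark. This walk costs at most $10\Lambda$, and $K_1$ times its charge is $(D,C)+O(\alpha)C$.

Take $\eta$ and $p$ from Lemma 4.2, with cost bound $10\Lambda$ and $\kappa=\alpha$. Decrease $\eta$ so that $|j|\eta\le\alpha$ for all instructions. These choices do not depend on $x$ or $W$.

Let $L>\log K_1+4$ be large. The class of $x$ is specified by its cell and by the numbers $\gamma_i(x)-\gamma_j(x)$, $0\le i,j\le m$, truncated to $[-(m+1)L,(m+1)L]$ and rounded down to multiples of $\alpha$. These are finitely many conditions on the ratios $g_i/g_j$, so the classes are tame.

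Split the numbers $\gamma_j(x)$ into *clusters* at the gaps longer than $L$. If $\bar x$ is in the class of $x$, each cluster has a shift $\nu$ such that $|\gamma_j(\bar x)-\gamma_j(x)-\nu|\le\alpha$ for its members. For the cluster of $\gamma_0=0$ we take $\nu=0$. At $\bar x$ the clusters occur in the same order, with gaps of at least $L-\alpha$. Clusters above that of $\gamma_0$ are out of the range of the word, and we disregard them.

In each gap between consecutive remaining clusters, the positions at distance greater than $2$ from both form a block of one unmarked letter. Assign every position outside these blocks to its nearest cluster, and give it the new height $t_k+\nu$. Replace each block by a block of the same letter, with heights equally spaced between those of the two neighboring positions.

These neighbors are at least $L-5$ apart. The new length $k'$ can be chosen congruent to the old one modulo $p$, with $(k'+1)\alpha$ within $p\alpha$ of their distance. For $L$ large in terms of $p,\eta,\alpha$, this is a $p$-replacement and the new spacing is within $\eta$ of $\alpha$. We obtain a word $\bar w$ with heights $\bar t_k$, and $e^{\bar t_k}/K_1$ is an $\eta$-weighting.

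The sets $A_\tau(x)$ and $A_\tau(\bar x)$ are made from the same selection of points and intervals. So if an instruction of shape $\tau$ occurs at position $k$ of $\bar w$, then $\bar t_k+\log h(\bar x)$ is within $O(\alpha)$ of $A_\tau(\bar x)$. Also $\bar t_{k+j}-\bar t_k=u+O(\alpha)$ along its edge. The walk of $\bar w$ given by Lemma 4.2 is therefore an $O(\alpha)$-walk at $\bar x$. Its cost and drift are as required, since $C\ge1/2$. Its ends are as required, since the marks moved with their clusters. This proves (4.5).

*Step 4: the new system.* Use the states $Q\cup(Q\times\{0,\dots,m\})$, and define

$$\pi(q,x,s)=(q,x,s),\qquad\pi((q,j),x,s)=(q,x,g_j(x))\quad(x\notin Z).$$

A *port* is a high vertex, or a vertex $((q,j),x,h(x))$ whose image under $\pi$ is an anchor. A pair of ports $(a,b)$ is *bridged* if a bridge leads from $\pi(a)$ to $\pi(b)$. The *signature* of a pair of ports, with bases $x\notin Z$, $x'$ and scales $s,s'$, consists of the two states, the class of $x$, and the quantities

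$$(x'-x)/h(x),\qquad\log(s/h(x)),\qquad\log(s'/h(x)),$$

rounded down coordinatewise to multiples of $\alpha$. These quantities are bounded on bridged pairs, so bridged pairs have finitely many signatures. The pairs of ports with a given signature form a tame set.

Fix a ball containing all bases that occur in $R^1$. Let $R'$ consist of the edges of $R$ with both ends high, together with all pairs of ports whose first base is in this ball and whose signature is that of a bridged pair. Then $R'$ is a system, and the ends of its edges satisfy $s\ge\theta\delta(x)$. By Step 2, the designated vertices of any $R$-path give an $R'$-path. A bridge costs at most $10\Lambda$ times the scale of its first port, so $R'$ has paths of arbitrarily large cost.

It remains to show that $(R')^\alpha$ has no closed path. It suffices to join $\pi(a)$ to $\pi(b)$ by a non-empty $R^{O(\alpha)}$-path for every edge $(a,b)$ of $(R')^\alpha$, since we may assume $O(\alpha)\le\epsilon$. This is clear for the edges that come from $R$.

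Any other edge $(a,b)$ is within $\alpha$ of a pair of ports, with first base $\bar x$, that has the signature of a bridged pair. Apply (4.3) to the bridge and then (4.5), obtaining a walk at $\bar x$. By equality of signatures, its drift equals the difference of the bases of $b$ and $a$, up to $O(\alpha)$ times its cost. Both these bases lie in $B_{\bar x}$. So the end log-scales of the walk are within $O(\alpha)$ of those of $\pi(a)$ and $\pi(b)$. Change them to these exact values, and apply (4.4). ∎

**Theorem 4.4** There is no bad system.

**Proof:** Take a bad system $R$ with $d$ least, in the form given by Lemma 4.3, and let $R^\epsilon$ have no closed path.

If $d=0$, then $Z$ is empty and all scales lie in a compact subinterval of $(0,\infty)$. A path of large cost then has two vertices with the same state at distance at most $\epsilon$. Replacing the later by the earlier closes a path in $R^\epsilon$, a contradiction.

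Let $d\ge1$. We may add a point to $Z$. Since the bases are bounded, $\operatorname{dist}(x,Z)$ is then at most a constant times $s$ at every end of an edge. Take $\Psi$ and the $f_l$ from (B). There is a constant $K'$ such that each such end has

$$\Psi(x)=(z,f_l(z)+rs)$$

for some $z\in E^{d-1}$, some $l$, and some $|r|\le K'$. Define vertices over $E^{d-1}$ with states $(q,l,r)$, where $r$ runs over a finite subset of $[-K',K']$, and put

$$\Pi((q,l,r),z,s)=\bigl(q,\Psi^{-1}(z,f_l(z)+rs),s\bigr).$$

If the finite subset is fine enough, every end of an edge of $R$ is within $\epsilon/2$ of some $\Pi(a)$ with the same scale.

Let $R''$ consist of the pairs $(a,b)$ with $(\Pi(a),\Pi(b))\in R^{\epsilon/2}$. This is a system over $E^{d-1}$, because $z$ is a Lipschitz function of the base of $\Pi(a)$. Every $R$-path gives an $R''$-path of equal cost. On each state, $\Pi$ is Lipschitz for the Euclidean metrics and preserves $s$, so it is Lipschitz for the hyperbolic metrics. For small $\epsilon''$ it therefore maps closed paths of $(R'')^{\epsilon''}$ to closed paths of $R^\epsilon$. Thus $R''$ is bad, contradicting the choice of $d$. ∎

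We can now prove the closing theorem used in Section 3.

**Theorem 4.5** Let $S$ be bounded and tame. If $S_\epsilon$ has no cycle for some $\epsilon>0$, then the sequences generated by $S$ have uniformly bounded length.

**Proof:** Take a ball containing both ends of every step. Use bases in this ball, scales at most its diameter, and two states $\uparrow,\downarrow$. Let $R$ have the *principal* edges

$$(\uparrow,y,s)\to(\downarrow,y',s),\qquad y'\in S(y),\quad s=\|y'-y\|>0,$$

and the auxiliary edges

$$(\downarrow,y,s)\to(\downarrow,y,s/2),\qquad(\downarrow,y,s)\to(\uparrow,y,s')\ \ (s\le s'\le2s),\qquad(\uparrow,y,s)\to(\uparrow,y,2s).$$

This is a system. Auxiliary edges lead from any $(\downarrow,y,s)$ to any $(\uparrow,y,\tilde s)$. So a finite sequence generated by $S$, with its null steps deleted, gives an $R$-path whose cost is at least its length. If the lengths are unbounded, Theorem 4.4 gives a closed path in $R^\eta$ for every $\eta>0$.

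For small $\eta$, an edge $\downarrow\to\downarrow$ of $R^\eta$ multiplies the scale by at most $2/3$, and an edge $\uparrow\to\uparrow$ multiplies it by at least $3/2$. The closed path must therefore contain perturbed principal edges. Let these come, in cyclic order, from steps $(y_i,y_i')$ of lengths $s_i>0$.

Between two of them the scales first decrease and then increase geometrically, so their sum is $O(s_i+s_{i+1})$. Each perturbed auxiliary edge moves the base by $O(\eta)$ times its scale. Hence

$$\|y_i'-y_{i+1}\|=O(\eta)(s_i+s_{i+1}).$$

Let $x_{i+1}$ divide the segment from $y_i'$ to $y_{i+1}$ in the ratio $s_i:s_{i+1}$. Then $x_i$ and $x_{i+1}$ are within $O(\eta)s_i$ of $y_i$ and $y_i'$ respectively. For small $\eta$, the points $x_i$ form a cycle of $S_\epsilon$, a contradiction. ∎

## APPENDIX

Both examples are spirals of the kind given in the appendix of [13]. We identify $E^2$ with $\mathbb C$ and take $\phi(z)=|z|$.

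**Example 1:** *The step length in (2.1) cannot be replaced by a higher power of itself.* Let $\gamma>0$, and take an integer $k>1/\gamma$. On the annulus $1\le|z|\le1+\bar r$, where $0<\bar r<1$, write $r=|z|-1$ and put

$$S(z)=(1+r-r^{k+1})\,\frac z{|z|}\,\frac{1+ir^k}{|1+ir^k|}.$$

This is a semialgebraic CUM mapping, and its step from $z$ has length $s\le3r^k$. If both ends are moved by at most $s^{1+\gamma}$, then $\phi$ still decreases by at least $r^{k+1}-2(3r^k)^{1+\gamma}$. For small $\bar r$, this is positive whenever $0<r\le\bar r$.

Along a sequence starting off the unit circle, $r_{j+1}=r_j(1-r_j^k)$ tends to $0$, so $\sum r_j^k=\infty$. The angular increments $\arctan r_j^k$ tend to zero and have infinite sum. The iterates therefore accumulate on the whole unit circle. In particular, tameness and Meyer's hypotheses alone do not give convergence.

**Example 2:** *Tameness cannot be omitted.* Let $y_j=(1+1/j)e^{i\log j}$ for $j\ge1$. Put $S(y_j)=\{y_{j+1}\}$, and let $S$ fix the unit circle. This is a bounded CUM mapping, and $\{y_j\}$ does not converge.

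The step from $y_j$ has length $O(1/j)$, and $y_j$ is at distance $1/j$ from the circle. There is also $c>0$ with $|y_l-y_j|\ge c/j$ for all $l>j$, as one sees by comparing moduli when $l\ge2j$ and arguments when $l<2j$. So for small $\epsilon$, a step of $S_\epsilon$ derived from $(y_j,y_{j+1})$ can be followed only by one derived from $(y_{j+1},y_{j+2})$. Thus (3.2) holds, while (3.3) fails.
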